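# Linear Bandits beyond Realizability: Adversarial Action Sets and Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gap-adjusted misspecification, a linear model may err at each action by $\rho$ times that action's suboptimality gap. Liu, Yin and Wang proved that LinUCB has regret $O(d\sqrt T\log T)$ when $\rho\lesssim 1/(d\sqrt{\log T})$. Later work reached $\rho\lesssim1/\sqrt d$ for a fixed action set. We let an adaptive adversary choose the action set and the reward function in every round. First, we show that a reweighting of LinUCB keeps the rate $O(d\sqrt T\log T)$ for all $\rho\le1/(8\sqrt d)$, while the unweighted algorithm can suffer linear regret in this range. Second, for every $\rho<1$, we show that the minimax regret is $\sqrt{NT}$, where $N$ is the size of an extremal point configuration in $\mathbb R^d$. This holds up to factors polynomial in $d$, logarithms, and a small perturbation of $\rho$. In each fixed dimension $d\ge 2$ the minimax regret is $\tilde\Theta(\min\{T,(1-\rho)^{-(d-1)/4}\sqrt T\})$. Hence the conjectured rate $\tilde O(\sqrt T/(1-\rho))$ holds exactly when $d\le5$.

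## 1 Introduction

Linear bandits model repeated decisions among options described by feature vectors. In applications such as recommendation, the rewards are not exactly linear, and the available options change from one user to the next.

Formally, in round $t$ the learner sees a set $\mathcal X_t\subset\mathbb R^d$, plays $x_t\in\mathcal X_t$, and observes $f_t(x_t)$ plus noise. Its cumulative regret is
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal X_t}f_t(x)-f_t(x_t).$$

Liu, Yin and Wang [14] introduced $\rho$-gap-adjusted misspecification ($\rho$-GAM) for a fixed action set and reward function. They proved that LinUCB tolerates $\rho=O(1/(d\sqrt{\log T}))$. They expected the logarithm to be necessary for LinUCB, and conjectured that another algorithm has regret $\tilde O(\sqrt T/(1-\rho))$ for all $\rho<1$. The best previous tolerance is of order $1/\sqrt d$ [15, 16]. It is obtained by permanently discarding bad actions, which requires a fixed action set.

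What limits the learner when $\rho$ is larger and the actions change? Our answer is the following.

> The difficulty is governed by the number of actions among which a single good one can hide. Changing the action sets adds little to it.

**Contributions.** Our upper bounds allow adversarial $\mathcal X_t$ and $f_t$. Our minimax lower bound already holds in the fixed setting of [14].

- We give a weighted LinUCB with the regret rate and per-round cost of LinUCB. It tolerates $\rho\le1/(8\sqrt d)$, which improves the condition of [14] by a factor $\sqrt{d\log T}$ (Theorem 6). With changing action sets, unweighted LinUCB fails once $\rho\gtrsim1/\sqrt{d\log T}$ (Proposition 23).
- For every $\rho<1$, we bound the minimax regret above and below by the same geometric quantity (Theorems 8 and 9).
- We deduce the exact exponent of $1/(1-\rho)$ in each dimension. We also show that regret $\mathrm{poly}(d,\log T)\sqrt T$ is possible if and only if $\rho=O(1/\sqrt d)$, with any implied constant (Corollary 10).

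**Technical novelty.** The self-bounding argument of [14] accumulates bias along the whole elliptical potential, which is of order $d\log T$. We let the regression weights grow as a power of the design determinant. The accumulated bias then becomes a geometric sum of order $d$. For large $\rho$, we treat each parameter as predicting an interval of rewards. Parameters that are hard to refute at one another's greedy actions form an extremal configuration, so a Turán-type inequality bounds the cost of exploration.

## 2 Related Work

Under uniform misspecification of size $\epsilon$, the regret is $\tilde O(d\sqrt T+\epsilon\sqrt d\,T)$, for fixed and for changing action sets [13, 9]. The lower bounds hide a good action among nearly orthogonal vectors [7, 13]. Our lower bound uses the same principle.

The closest results concern $\rho$-GAM with a fixed action set. Phased elimination has $\tilde O(\sqrt T)$ regret for $\rho\le1/(16\sqrt d)$ by C. Liu et al. [15], and for $\rho\le1/(64\sqrt d)$ by H. Liu et al. [16]. The latter also prove linear regret when $\rho\ge\sqrt{8\log(3T)/(d-1)}$. That bound concerns horizons at most exponential in $\rho^2d$, and leaves the regret at longer horizons open.

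Several of our tools are borrowed. Growing regression weights appear in non-stationary bandits [18], and weights clipped by the confidence width appear in corruption-robust bandits [11]. Our bias estimate uses the projection bound of [20]. Algorithm 2 follows the estimation-to-decisions scheme [10] in the set-valued form of Appel and Kosoy [3]. Its forecaster is a scalar version of their betting estimator, including the pessimistic bet and the enlargement of a finite cover. Dong, Ma and Van Roy [6] bound an information ratio by a clique number in logistic bandits, an idea related to Lemma 14. The estimates in Proposition 3 adapt classical arguments, credited in Appendix A.

## 3 Preliminaries

### 3.1 Notations

We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The nearest-point projection onto a closed interval $I$ is $\Pi_I$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ may depend on $d$. Throughout,
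$$\kappa=\frac{1+\rho}{1-\rho}.$$

### 3.2 Problem Setup

In round $t$, an adversary who knows the past chooses a nonempty compact set $\mathcal X_t$ and a function $f_t:\mathcal X_t\to\mathbb R$ that attains its maximum $f_t^*$. Only $\mathcal X_t$ is revealed. The learner plays $x_t$ and observes $y_t=f_t(x_t)+\eta_t$. Conditionally on everything up to and including the choice of $x_t$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma>0$.

**Definition 1** ($\rho$-GAM, after [14]). Let $0\le\rho<1$. The problem is $\rho$-GAM if there is a fixed $w_*\in\mathbb R^d$ such that
$$|f_t(x)-w_*^\top x|\le\rho\,(f_t^*-f_t(x))\quad\text{for all $t$ and all }x\in\mathcal X_t.$$

The setting of [14] is the case where $\mathcal X_t$ and $f_t$ do not depend on $t$. The definition gives
$$(1-\rho)(f_t^*-f_t(x))\le f_t^*-w_*^\top x\le(1+\rho)(f_t^*-f_t(x)),\qquad \max_{x\in\mathcal X_t}w_*^\top x=f_t^*.\tag{1}$$

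**Definition 2** (Code number). For $\kappa\ge1$, a $\kappa$-code of size $n$ is a list of pairs $(x_i,w_i)\in\mathbb R^d\times\mathbb R^d$, $i=1,\dots,n$, with
$$1\le w_i^\top(x_i-x_j)\le\kappa\quad\text{for all }i\ne j.$$
We write $N(d,\kappa)$ for the largest size of a $\kappa$-code.

Given a $\kappa$-code, the affine functions $\ell_i(x)=1-(1-\rho)w_i^\top(x_i-x)$ satisfy
$$\ell_i(x_i)=1,\qquad|\ell_i(x_j)|\le\rho\quad(i\ne j).\tag{2}$$

**Proposition 3.** For $d\ge2$ the following hold.

1. $N(d,\kappa)\ge(1-\rho^2)^{-(d-1)/2}$.
2. $N(d,\kappa)\ge(d/4)^{\rho\sqrt d/2}$ if $d\ge8$.
3. $N(d,\kappa)\le(1+\kappa)^d$.
4. $N(d,\kappa)\le2d\,(1+\sqrt{d\kappa})^{d-1}$.
5. $N(d,\kappa)\le2\binom{d+k}{k}$ if $\rho\le1/4$ and $k\ge\max\{1,9\rho^2d\}$ is an integer.

The proof is in Appendix A.

### 3.3 Assumptions

The problem is always assumed to be $\rho$-GAM.

**Assumption 4** (Boundedness). We have $\|w_*\|\le C_w$. For all $t$ and $x\in\mathcal X_t$, we have $\|x\|\le C_b$ and $f_t^*-f_t(x)\le F$.

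**Assumption 5** (Low misspecification). $\rho\le1/(8\sqrt d)$.

Only Algorithm 1 needs Assumption 5. Let $R^*(d,\rho,T)$ be the minimax expected regret over $\rho$-GAM problems that satisfy Assumption 4 with $\sigma=C_b=C_w=F=1$.

### 3.4 Algorithms

Fix $\delta\in(0,1)$. For the first algorithm set
$$\lambda=\frac{\sigma^2}{C_w^2},\qquad L_t=\log\Big(1+\frac{tC_b^2}{d\lambda}\Big),\qquad\beta_t=8\sigma^2\Big(1+3dL_t+2\log\frac1\delta\Big).$$

**Algorithm 1** (Determinant-weighted LinUCB). Let $\Sigma_1=\lambda I$. For $t=1,2,\dots$:

1. Set $s_t=\det(\Sigma_t/\lambda)^{1/(2d)}$ and $\hat w_t=\Sigma_t^{-1}\sum_{i<t}a_iy_ix_i$.
2. Set $\mathrm{Ball}_t=\{w:\|w-\hat w_t\|_{\Sigma_t}^2\le s_t\beta_t\}$.
3. Play $x_t\in\arg\max_{x\in\mathcal X_t}\max_{w\in\mathrm{Ball}_t}w^\top x$ and observe $y_t$.
4. Set $u_t=\sqrt{s_t}\,\|x_t\|_{\Sigma_t^{-1}}$, $\;a_t=s_t/\max\{1,u_t^2\}$, and $\Sigma_{t+1}=\Sigma_t+a_tx_tx_t^\top$.

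This algorithm uses neither $\rho$ nor $T$. Setting $a_t=s_t=1$ gives ordinary LinUCB [1].

The second algorithm takes as input $\rho$, $T$, a slack $\varepsilon\in(0,1]$, and a number $\bar N\ge N(d,(1+\varepsilon)\kappa)$. Set
$$B=C_bC_w+F,\qquad\theta=\frac\varepsilon9,\qquad\tau=\frac BT,\qquad\xi=\theta\tau,\qquad\nu=\frac1{72(\sigma^2+B^2)},$$
$$\Lambda=d\log\Big(1+\frac{54T}{\varepsilon(1-\rho)}\Big)+\log\frac4\delta,\qquad K=\frac{\bar N\lceil\log_2(3T)\rceil}{\varepsilon^3},\qquad\alpha=\sqrt{\frac{(\sigma^2+B^2)\Lambda}{KT}}.$$
If $\alpha>B$ the learner plays arbitrarily, so suppose $\alpha\le B$.

Let $\mathcal W_0\subset\{w:\|w\|\le C_w\}$ be a net of that ball with radius $(1-\rho)\xi/(3C_b)$. By the usual volume bound we may take $\log(4|\mathcal W_0|/\delta)\le\Lambda$.

In round $t$, let $V_t(w)=\max_{x\in\mathcal X_t}w^\top x$, let $x_{t,w}$ attain this maximum, and put $G_t(w,x)=V_t(w)-w^\top x$. For $w\in\mathcal W_0$ define
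$$I_t(w,x)=\Big[V_t(w)-\frac{G_t(w,x)}{1-\rho}-\xi,\;\;V_t(w)-\frac{G_t(w,x)}{1+\rho}+\xi\Big]\cap[-B,B].$$
Up to $\xi$, these are the mean rewards that (1) allows if $w=w_*$. The interval is nonempty because it contains $w^\top x$.

**Algorithm 2** (Interval forecasting). Let $Q_1(w)=1$ for $w\in\mathcal W_0$. For $t=1,\dots,T$:

1. Let $q_t$ be $Q_t$ normalized to sum to one, and let $\mathcal A_t=\{x_{t,w}:w\in\mathcal W_0\}$.
2. For each $x\in\mathcal A_t$, let the forecast $m_t(x)$ be the smallest $m\in[-B-\alpha,B-\alpha]$ with
$$m+\alpha=\sum_wq_t(w)\,\Pi_{I_t(w,x)}(m).$$
Put $e_t(w,x)=\Pi_{I_t(w,x)}(m_t(x))-m_t(x)$.
3. Draw $x_t$ from a distribution $p_t$ on $\mathcal A_t$ that minimizes
$$\Phi_t(p)=\max_{w\in\mathcal W_0}\mathbb E_{x\sim p}\Big[V_t(w)-m_t(x)-\frac{e_t(w,x)^2}{4\alpha}\Big].$$
4. Observe $y_t$. With $b_t(w)=e_t(w,x_t)-\alpha$, set
$$Q_{t+1}(w)=Q_t(w)\exp\big(\nu b_t(w)(y_t-m_t(x_t))-\nu b_t(w)^2/8\big).$$

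The equation in step 2 has a solution by the intermediate value theorem, since its right side is continuous and lies in $[-B,B]$. By construction,
$$m_t(x)\in[-2B,B],\quad|e_t(w,x)|\le3B,\quad|b_t(w)|\le2B,\quad\sum_wQ_t(w)b_t(w)=0.\tag{3}$$

## 4 Main Results

We state the results and derive them from lemmas proved in Sections 4.1–4.3.

**Theorem 6.** Under Assumptions 4 and 5, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R_T\le3dFL_T+4\sqrt{dT\beta_TL_T}\qquad\text{for all }T\ge1.$$

**Remark 7.** The leading term has the same order as in the main theorem of [14], which requires $\rho<1/(8d\sqrt{L_T})$. That theorem states an additive term $F$. In general a term of order $dF$ is unavoidable: even as $\sigma\to0$, finding the one rewarding action among $d$ orthogonal actions takes order $d$ rounds.

*Proof of Theorem 6.* By Lemma 15, with probability at least $1-\delta$ we have $w_*\in\mathrm{Ball}_t$ for all $t$. By Lemma 12, at most $3dL_T$ rounds have $u_t>1$, and each costs at most $F$. By Lemmas 12 and 13 and Cauchy–Schwarz, the other rounds cost at most
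$$\frac{2}{1-\rho}\sqrt{\beta_T\cdot T\cdot3dL_T}.$$
Since $\rho\le1/8$ and $16\sqrt3/7<4$, the claim follows. ∎

**Theorem 8.** Under Assumption 4, for every $\rho\in[0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies
$$R_T\le C\sqrt{(\sigma^2+B^2)\Lambda KT}.$$

*Proof.* The right side equals $C\alpha KT$. If $\alpha>B$, the bound follows from $R_T\le BT$. Otherwise let $w_\circ$ be the net point of Lemma 16. Put $Z_t=V_t(w_\circ)-m_t(x_t)$ and $e_t=e_t(w_\circ,x_t)$, and let $\mathbb E_t$ be the conditional expectation over $x_t\sim p_t$. Lemma 14 gives
$$\mathbb E_tZ_t\le\tau+C\alpha K+\frac{\mathbb E_te_t^2}{4\alpha}.$$

Each of the following holds with probability at least $1-\delta/4$:
$$\sum_tZ_t\le\sum_t\mathbb E_tZ_t+3B\sqrt{T\Lambda},\qquad\sum_t\mathbb E_te_t^2\le2\sum_te_t^2+18B^2\Lambda.$$
The first is the Azuma–Hoeffding inequality. For the second, $Y_t=e_t^2/(9B^2)$ lies in $[0,1]$, so $\mathbb E_t\exp(-Y_t)\le\exp(-\mathbb E_tY_t/2)$. Now apply Markov's inequality to $\exp\sum_t(\mathbb E_tY_t/2-Y_t)$.

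By Lemma 16, $r_t\le\xi+Z_t+m_t(x_t)-f_t(x_t)$. Since $T(\xi+\tau)\le2B$,
$$R_T\le2B+3B\sqrt{T\Lambda}+C\alpha KT+\frac{9B^2\Lambda}{2\alpha}+\sum_t\Big(m_t(x_t)-f_t(x_t)+\frac{e_t^2}{2\alpha}\Big).$$
By Lemma 17, the last sum is at most $\alpha T/2+2\Lambda/(\nu\alpha)$ with probability at least $1-\delta/2$. By the choice of $\alpha$, every term is $O(\alpha KT)$. ∎

**Theorem 9** (Minimax regret). For all $d\ge2$, $T\ge2d$, $\rho\in[0,1)$ and $\varepsilon\in(0,1]$,
$$\frac{c}{\sqrt{d\log d}}\min\Big\{T,\sqrt{N(d,\kappa)\,T}\Big\}\;\le\;R^*(d,\rho,T)\;\le\;\frac{C\sqrt d\,\log(\kappa T)}{\varepsilon^{3/2}}\sqrt{N(d,(1+\varepsilon)\kappa)\,T}.$$
The lower bound holds even when $\mathcal X_t$ and $f_t$ do not depend on $t$.

*Proof.* The lower bound is Lemma 18. If $\varepsilon<1/T$, the upper bound follows from $R^*\le T$. Otherwise apply Theorem 8 with $\delta=1/T$, for which $\Lambda=O(d\log(\kappa T))$. ∎

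**Corollary 10.** Let $d\ge2$ and $T\ge2d$.

(a) With $M=\min\{T,(1-\rho)^{-(d-1)/4}\sqrt T\}$, for every $\rho\in[0,1)$,
$$c_dM\le R^*(d,\rho,T)\le C_dM\log T.$$

(b) Let $H=d\log\frac1{1-\rho^2}$. If $\rho\ge1/(8\sqrt d)$, then
$$\frac{c}{\sqrt{d\log d}}\min\{T,e^{H/8}\sqrt T\}\le R^*(d,\rho,T)\le e^{CH\log(e/\rho)}\sqrt T\log T.$$

(c) Let $(\rho_d)$ be a sequence in $[0,1)$. There is a constant $a$ with $R^*(d,\rho_d,T)\le(d\log T)^a\sqrt T$ for all $d\ge 2$ and $T\ge 2d$ if and only if $\rho_d=O(1/\sqrt d)$.

The proof is in Appendix B.

**Remark 11.** By (a), the rate $\tilde O(\sqrt T/(1-\rho))$ conjectured in [14] is attainable for $d\le5$. For $d\ge6$ it is unattainable, even with a fixed action set and arbitrary dimension-dependent constants. To see this, take $T=\lceil(1-\rho)^{-(d-1)/2}\rceil$ and let $\rho\to1$.

### 4.1 Regret Analysis

For Algorithm 1, put $v_t=\min\{1,u_t^2\}$. The last inequality below contains no logarithm, which is why the tolerance does not depend on $T$.

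**Lemma 12** (Growth of the scale). The sequence $s_t$ is nondecreasing, $s_1=1$, and
$$\log s_{t+1}\le L_t,\qquad\sum_{i\le t}v_i\le3dL_t,\qquad\sum_{i<t}a_iu_i^2\le3d\,s_t.$$

*Proof.* We have $a_t\|x_t\|^2_{\Sigma_t^{-1}}=v_t$, so $\det\Sigma_{t+1}=(1+v_t)\det\Sigma_t$. Since $\log(1+v)\ge2v/3$ on $[0,1]$,
$$\frac{s_{t+1}}{s_t}-1\ge\log\frac{s_{t+1}}{s_t}\ge\frac{v_t}{3d}.\tag{4}$$
In particular $a_i\le s_i\le s_{t+1}$ for $i\le t$. The AM–GM inequality for the eigenvalues gives
$$s_{t+1}^2\le\frac{\operatorname{tr}\Sigma_{t+1}}{d\lambda}\le1+s_{t+1}\frac{tC_b^2}{d\lambda}.$$
Dividing by $s_{t+1}\ge1$ proves the first inequality. Summing the logarithms in (4) proves the second. Finally, (4) gives $a_iu_i^2=s_iv_i\le3d(s_{i+1}-s_i)$, and these terms telescope. ∎

**Lemma 13** (Instantaneous regret, as in [14]). If $w_*\in\mathrm{Ball}_t$, then $r_t\le2\sqrt{\beta_t}\,u_t/(1-\rho)$.

*Proof.* Let $\tilde w$ maximize $w^\top x_t$ over $\mathrm{Ball}_t$. By (1) and the choice of $x_t$, we have $f_t^*\le\tilde w^\top x_t$. Hence
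$$(1-\rho)r_t\le f_t^*-w_*^\top x_t\le(\tilde w-w_*)^\top x_t\le2\sqrt{s_t\beta_t}\,\|x_t\|_{\Sigma_t^{-1}}.\qquad∎$$

The next lemma connects Algorithm 2 to the code number.

**Lemma 14** (Cost of exploration). In every round, $\Phi_t(p_t)\le\tau+C\alpha K$.

*Proof.* We drop the index $t$. By the minimax theorem for finite games, it suffices to fix a distribution $\mu$ on $\mathcal W_0$ and find $p$ such that
$$\mathbb E_{w\sim\mu}\mathbb E_{x\sim p}\Big[V(w)-m(x)-\frac{e(w,x)^2}{4\alpha}\Big]\le\tau+C\alpha K.\tag{5}$$

*Choice of $p$.* Let $\bar x$ maximize $m$ over $\mathcal A$. Call $w$ *active* if $V(w)>m(\bar x)+\tau$. Put $\pi(w)=x_w$ for active $w$, and $\pi(w)=\bar x$ otherwise. Let $p$ be the law of $\pi(w')$ for $w'\sim\mu$. With $g(w)=V(w)-m(x_w)$,
$$\mathbb E_\mu V-\mathbb E_pm=\mathbb E_{w\sim\mu}[V(w)-m(\pi(w))]\le\tau+\sum_{w\text{ active}}\mu(w)g(w).\tag{6}$$

*Partition into cells.* An active $w$ has $\tau<g(w)\le3B$. So $g(w)\in(h,2h]$ for one of $\lceil\log_2(3T)\rceil$ scales $h\in\{\tau,2\tau,4\tau,\dots\}$. Moreover,
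$$0\le m(\bar x)-m(x_w)<g(w)\le2h.$$
Cover $[0,2h)$ by $\lceil2/\theta\rceil\le19/\varepsilon$ disjoint intervals of length $\theta h$. Group the active parameters by their scale and by the interval containing $m(\bar x)-m(x_w)$. This gives at most $19\lceil\log_2(3T)\rceil/\varepsilon$ cells.

*Cliques are codes.* Fix a cell $S$ of scale $h$. For $w,w'\in S$, say that $w$ *accepts* $w'$ if $|e(w,x_{w'})|\le\theta h$. Suppose this holds, and write $G=G(w,x_{w'})=w^\top(x_w-x_{w'})$.

By the definition of $I$, the number $V(w)-m(x_{w'})$ is within $\theta h+\xi\le2\theta h$ of the interval $[G/(1+\rho),G/(1-\rho)]$. Also $|m(x_w)-m(x_{w'})|\le\theta h$. So $g(w)$ is within $3\theta h\le\varepsilon g(w)/3$ of that interval, and therefore
$$(1-\rho)\Big(1-\frac\varepsilon3\Big)g(w)\le w^\top(x_w-x_{w'})\le(1+\rho)\Big(1+\frac\varepsilon3\Big)g(w).\tag{7}$$
The left side is positive, so no parameter accepts itself.

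Join two members of $S$ by an edge if each accepts the other. Note that $(3+\varepsilon)/(3-\varepsilon)\le1+\varepsilon$. By (7), as $w$ ranges over a clique, the pairs
$$\Big(x_w,\ \frac{w}{(1-\rho)(1-\varepsilon/3)g(w)}\Big)$$
form a $(1+\varepsilon)\kappa$-code. Hence every clique has at most $\bar N$ vertices.

*Summation.* By Lemma 20, the non-adjacent ordered pairs in $S\times S$, including the diagonal, have $\mu\otimes\mu$-mass at least $\mu(S)^2/\bar N$. By symmetry of $\mu\otimes\mu$, at least half of this mass is on pairs $(w,w')$ where $w$ does not accept $w'$. On those pairs $e(w,\pi(w'))^2>\theta^2h^2$. Together with (6), this bounds the left side of (5) by
$$\tau+\sum_S\Big(2h\mu(S)-\frac{\theta^2h^2\mu(S)^2}{8\alpha\bar N}\Big).$$
Maximizing over $h\mu(S)$ shows that each summand is at most $8\alpha\bar N/\theta^2=648\alpha\bar N/\varepsilon^2$. Multiplying by the number of cells proves (5). ∎

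### 4.2 Confidence Analysis

**Lemma 15** (Feasibility of $\mathrm{Ball}_t$). Under Assumptions 4 and 5, with probability at least $1-\delta$, Algorithm 1 has $w_*\in\mathrm{Ball}_t$ for all $t$.

*Proof.* Let $\Delta_i=f_i(x_i)-w_*^\top x_i$. Then
$$\|\hat w_t-w_*\|_{\Sigma_t}\le\lambda\|w_*\|_{\Sigma_t^{-1}}+\Big\|\sum_{i<t}a_i\eta_ix_i\Big\|_{\Sigma_t^{-1}}+\Big\|\sum_{i<t}a_i\Delta_ix_i\Big\|_{\Sigma_t^{-1}}.\tag{8}$$
The first term is at most $\sqrt\lambda\,C_w=\sigma$.

For the second term, let $\Gamma_t=\lambda I+\sum_{i<t}a_i^2x_ix_i^\top$. Since $a_i\le s_t$ and $s_t\ge1$, we have $\Gamma_t\preceq s_t\Sigma_t$. Hence
$$\Sigma_t^{-1}\preceq s_t\Gamma_t^{-1},\qquad\log\det(\Gamma_t/\lambda)\le3d\log s_t\le3dL_t.$$
The vector $a_ix_i$ is determined before $\eta_i$ is drawn, so Lemma 19 applies. With probability at least $1-\delta$, for all $t$, the second term is at most $\sigma\sqrt{s_t(3dL_t+2\log(1/\delta))}$. On this event the first two terms of (8) sum to at most $\frac12\sqrt{s_t\beta_t}$.

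We bound the third term by induction on $t$. It vanishes for $t=1$. Suppose $w_*\in\mathrm{Ball}_i$ for all $i<t$. By Definition 1, Lemma 13 and Assumption 5,
$$|\Delta_i|\le\rho r_i\le\frac{2\sqrt{\beta_t}\,u_i}{7\sqrt d}.$$
For every $z$, Cauchy–Schwarz gives $\sum_{i<t}a_i\Delta_ix_i^\top z\le(\sum_{i<t}a_i\Delta_i^2)^{1/2}\|z\|_{\Sigma_t}$. So, by Lemma 12, the square of the third term is at most
$$\sum_{i<t}a_i\Delta_i^2\le\frac{4\beta_t}{49d}\sum_{i<t}a_iu_i^2\le\frac{12}{49}s_t\beta_t<\frac14s_t\beta_t.$$
Thus the right side of (8) is at most $\sqrt{s_t\beta_t}$, which completes the induction. ∎

We now turn to Algorithm 2.

**Lemma 16** (A consistent net point). There is a fixed $w_\circ\in\mathcal W_0$ such that $f_t^*\le V_t(w_\circ)+\xi$ and $f_t(x)\in I_t(w_\circ,x)$ for all $t$ and $x\in\mathcal X_t$.

*Proof.* By (1), we have $f_t^*=V_t(w_*)$, $|f_t(x)|\le B$, and
$$V_t(w_*)-\frac{G_t(w_*,x)}{1-\rho}\le f_t(x)\le V_t(w_*)-\frac{G_t(w_*,x)}{1+\rho}.$$
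Replace $w_*$ by a nearest net point $w_\circ$. This changes $V_t$ by at most $(1-\rho)\xi/3$ and $G_t$ by at most twice that. Each endpoint therefore moves by at most $\xi$. ∎

**Lemma 17** (Forecast error). With probability at least $1-\delta/2$,
$$\sum_{t=1}^T\Big(m_t(x_t)-f_t(x_t)+\frac{e_t(w_\circ,x_t)^2}{2\alpha}\Big)\le\frac{\alpha T}2+\frac{2\Lambda}{\nu\alpha}.$$

*Proof.* Write $D_t=f_t(x_t)-m_t(x_t)$, so that $|D_t|\le3B$. Fix $w$, and put $b=b_t(w)$ and $z=\nu bD_t$. By (3) and the choice of $\nu$,
$$|z|\le\tfrac12,\qquad z^2+\nu^2b^2\sigma^2/2\le\nu b^2/8.$$
Taking the conditional expectation over $\eta_t$ gives
$$\mathbb E\Big[\frac{Q_{t+1}(w)}{Q_t(w)}\Big]\le\exp\Big(z+\frac{\nu^2b^2\sigma^2}2-\frac{\nu b^2}8\Big)\le e^{z-z^2}\le1+z.$$
Since $\sum_wQ_t(w)b_t(w)=0$, the total weight $\sum_wQ_t(w)$ is a supermartingale. By Markov's inequality, $\log Q_{T+1}(w_\circ)\le\Lambda$ with probability at least $1-\delta/4$. With $b_t=b_t(w_\circ)$, this reads
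$$\sum_tb_t(D_t+\eta_t)\le\frac18\sum_tb_t^2+\frac\Lambda\nu.$$

The variable $\exp\sum_t(-\nu b_t\eta_t-\nu^2\sigma^2b_t^2/2)$ has mean at most one. So, with probability at least $1-\delta/4$,
$$-\sum_tb_t\eta_t\le\frac18\sum_tb_t^2+\frac\Lambda\nu.$$
Adding the two inequalities gives $\sum_tb_tD_t\le\frac14\sum_tb_t^2+2\Lambda/\nu$.

Let $e_t=e_t(w_\circ,x_t)$. The point $m_t(x_t)+e_t$ is the projection of $m_t(x_t)$ onto an interval containing $f_t(x_t)$, so $e_tD_t\ge e_t^2$. Hence $b_tD_t\ge e_t^2-\alpha D_t$. Also $b_t^2\le2e_t^2+2\alpha^2$. Substituting these bounds and dividing by $\alpha$ proves the lemma. ∎

### 4.3 Lower Bound Analysis

**Lemma 18** (Hiding one action). Let $d\ge2$, $T\ge2d$ and $\sigma=C_b=C_w=F=1$. For every algorithm there is a $\rho$-GAM problem satisfying Assumption 4, with a fixed finite action set and a fixed reward function, on which
$$\mathbb ER_T\ge c\,(d\log d)^{-1/2}\min\{T,\sqrt{N(d,\kappa)T}\}.$$

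*Proof.* *From affine to linear functions.* Take a largest $\kappa$-code and the functions $\ell_i$ of (2). Among the points $x_j$, choose the vertices of a simplex of maximal volume in their affine hull. There are at most $d+1$ vertices. By Cramer's rule, every $x_i$ has barycentric coordinates in $[-1,1]$. Since $\ell_i(x_i)=1$, for each $i$ some vertex $v$ satisfies
$$\frac1{d+1}\le|\ell_i(v)|\le1.$$

By pigeonhole, there are a vertex $v$ and a set $S$ of at least $cN(d,\kappa)/(d\log d)$ indices on which the numbers $\ell_i(v)$ are nonzero, have one sign, and agree within a factor of two. Translate so that $v=0$. Let $-b$ be the one of these numbers with the largest modulus, and put $\gamma_i=-b/\ell_i(0)$.

Then $|b|\le1$ and $\gamma_i\in[1,2]$. The function $\gamma_i\ell_i+b$ vanishes at the origin, so it equals $x\mapsto\omega_i^\top x$ for some $\omega_i$. For distinct $i,j\in S$,
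$$\omega_i^\top x_i=b+\gamma_i,\qquad|\omega_i^\top x_j-b|\le\rho\gamma_i.\tag{9}$$
We may assume $|S|\ge2$, because two orthonormal vectors satisfy (9) with $\omega_i=x_i$, $b=0$ and $\gamma_i=1$. Keep $n=\min\{|S|,\lfloor T/d\rfloor\}\ge2$ of the indices.

*Normalization.* Apply Lemma 21 to the convex hull of the points $\pm x_j$ in their span. Since $|\omega_i^\top x_j|\le3$, a linear change of coordinates gives $\|x_j\|\le1$ and $\|\omega_i\|\le3\sqrt d$, and it preserves (9).

*The instances.* Let $\Delta=\frac14\sqrt{n/T}\le1/(4\sqrt d)$. Instance $i$ has standard Gaussian noise and mean rewards
$$f^{(i)}(x_j)=\Delta\big(b+\gamma_i\mathbf 1\{i=j\}\big).$$
By (9) it is $\rho$-GAM with $w_*=\Delta\omega_i$, and it satisfies Assumption 4.

We finish with the standard multi-armed bandit argument. Let $T_i$ count the plays of $x_i$, and let $P_0$ be the law of the interaction when all means equal $\Delta b$. Then $\mathrm{KL}(P_0\|P_i)\le2\Delta^2\mathbb E_0T_i$. Pinsker's inequality gives
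$$\mathbb E_iT_i\le\mathbb E_0T_i+T\Delta\sqrt{\mathbb E_0T_i}.$$
The average of the right side over $i$ is at most $T/n+T\Delta\sqrt{T/n}\le3T/4$. So some instance has expected regret at least $\Delta T/4=\sqrt{nT}/16$. ∎

## 5 Technical Lemmas

**Lemma 19** (Self-normalized bound [1, Theorem 1]). Let $\eta_i$ be adapted, conditionally centered and conditionally $\sigma$-sub-Gaussian. Let $z_i\in\mathbb R^d$ be predictable, and put $\Gamma_t=\lambda I+\sum_{i<t}z_iz_i^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i<t}\eta_iz_i\Big\|_{\Gamma_t^{-1}}^2\le\sigma^2\big(\log\det(\Gamma_t/\lambda)+2\log(1/\delta)\big).$$

**Lemma 20** (Motzkin–Straus [17]). Let a finite simple graph have no clique with more than $n$ vertices, and let $\mu\ge0$ be vertex weights. The sum of $\mu(v)\mu(v')$ over ordered adjacent pairs is at most $(1-1/n)(\sum_v\mu(v))^2$.

**Lemma 21** (John [12]). Let $\mathbb B$ be the unit ball. Every convex body in $\mathbb R^d$ has an affine image $P$ with $\mathbb B\subset P\subset d\,\mathbb B$. Every origin-symmetric convex body has a linear image $P$ with $d^{-1/2}\mathbb B\subset P\subset\mathbb B$.

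**Lemma 22** (Weil [19]). If $p$ is prime and $\phi\in\mathbb F_p[X]$ has degree $k$ with $1\le k<p$, then $\big|\sum_{a\in\mathbb F_p}e^{2\pi\mathrm i\phi(a)/p}\big|\le(k-1)\sqrt p$.

## 6 Conclusion

Gap-adjusted misspecification can be handled without a fixed action set. For $\rho\le1/(8\sqrt d)$, a reweighting of LinUCB suffices. For all $\rho<1$, the code number controls the minimax regret from both sides, whether the action sets are fixed or adversarial.

Some questions remain. The bounds of Theorem 9 differ by polynomial and logarithmic factors, and by the perturbation of $\kappa$. The exponents in Corollary 10(b) differ by a factor of order $\log(e/\rho)$, which comes from the estimates of $N$ and also appears in [2]. Finally, Algorithm 2 needs an upper bound on $\rho$, and its running time is exponential in $d$.

## A Proof of Proposition 3

Unit vectors with $|x_i^\top x_j|\le\rho$ for $i\ne j$ give a $\kappa$-code, with $w_i=x_i/(1-\rho)$. Parts 1 and 2 construct such vectors.

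*Part 1 (greedy packing).* Take a maximal such family. The sets $\{x:|x^\top x_i|>\rho\}$ then cover the unit sphere. For uniform $x$, the variable $U=1-(x^\top x_i)^2$ has density proportional to $u^{a-1}(1-u)^{-1/2}$, where $a=(d-1)/2$. Substituting $u=zu'$ shows that $\Pr(U<z)\le z^a$ for $z\in[0,1]$. Each covering set therefore has measure at most $(1-\rho^2)^a$.

*Part 2 (character sums).* Choose a prime $p$ with $d/4<p\le d/2$, and let $k=\lfloor\rho\sqrt p\rfloor+1$. Since $p\ge3$, we have $k<p$. To each of the $p^k$ polynomials $\phi\in\mathbb F_p[X]$ of degree at most $k$ with $\phi(0)=0$, assign the unit vector
$$p^{-1/2}\big(e^{2\pi\mathrm i\phi(a)/p}\big)_{a\in\mathbb F_p}\in\mathbb C^p\cong\mathbb R^{2p}.$$
By Lemma 22, distinct vectors have inner product at most $(k-1)/\sqrt p\le\rho$ in modulus. Finally, $p^k\ge(d/4)^{\rho\sqrt d/2}$.

For the upper bounds, take a $\kappa$-code of size $n\ge2$, and let $P$ be the convex hull of its points. The function $g_i(x)=w_i^\top(x_i-x)$ maps $P$ into $[0,\kappa]$. In parts 3 and 4 we may assume that $P$ has full dimension, since the bounds increase with $d$.

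*Part 3 (after [5]).* Let $P_i=x_i+(P-x_i)/(1+\kappa)\subset P$. Then $g_i\le\kappa/(1+\kappa)$ on $P_i$, and $g_i\ge\kappa/(1+\kappa)$ on $P_j$ for $j\ne i$. So the sets $P_i$ have disjoint interiors. Comparing volumes gives $n\le(1+\kappa)^d$.

*Part 4 (after [8, 4]).* Codes are preserved by affine changes of coordinates, so assume $\mathbb B\subset P\subset d\,\mathbb B$. Then $2\|w_i\|\le\kappa$, and the unit vectors $\hat u_i=w_i/\|w_i\|$ satisfy $\hat u_i^\top(x_i-x_j)\ge2/\kappa$ for $j\ne i$. For $z_i=x_i+d\,\hat u_i$,
$$\|z_i-z_j\|^2\ge4d\,(\hat u_i-\hat u_j)^\top(x_i-x_j)\ge16d/\kappa.$$

The point $z_i$ maximizes $\hat u_i^\top z$ over the convex set $P+d\,\mathbb B\subset2d\,\mathbb B$. The ray from $z_i$ in direction $\hat u_i$ meets the sphere of radius $2d$ at a point $z_i'$, whose projection onto that convex set is $z_i$. Projections do not increase distances.

So the balls of radius $r=2\sqrt{d/\kappa}$ around the points $z_i'$ have disjoint interiors. They lie in the shell with radii $2d\pm r$. Hence
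$$n\le\frac{(2d+r)^d-(2d-r)^d}{r^d}\le2d\,(1+2d/r)^{d-1}=2d\,(1+\sqrt{d\kappa})^{d-1}.$$

*Part 5 (after [2]).* The matrix $A_{ij}=\ell_i(x_j)^k$ has rank at most $D=\binom{d+k}k$, the dimension of the space of polynomials of degree at most $k$. By (2) and the inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$,
$$n^2\le D(n+n^2\rho^{2k}).$$
Also $D\rho^{2k}\le(e\rho^2(1+d/k))^k\le(e/16+e/9)^k\le1/2$. Thus $n\le2D$. ∎

## B Proof of Corollary 10

*(a)* Apply Theorem 9 with $\varepsilon=1$ and parts 1 and 4 of Proposition 3. If $M=T$, the upper bound is trivial. If $M<T$, then $1/(1-\rho)\le T^2$, so $\log(\kappa T)=O(\log T)$.

*(b)* Part 1 gives $N(d,\kappa)\ge e^{H/4}$, and the lower bound follows. For the upper bound there are two cases.

If $\rho>1/6$, take $\varepsilon=1$. Part 3 gives $\log N(d,2\kappa)\le d\log(1+2\kappa)=O(H)$.

If $\rho\le1/6$, take $\varepsilon=\rho$. The misspecification level corresponding to $(1+\varepsilon)\kappa$ is
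$$\tanh\big(\tfrac12\log((1+\varepsilon)\kappa)\big)\le\rho+\varepsilon/2=3\rho/2\le1/4.$$
So part 5 applies with $k=\lceil21\rho^2d\rceil\le85\rho^2d\le85H$. It gives
$$N(d,(1+\varepsilon)\kappa)\le2\big(e(1+d/k)\big)^k\le2\rho^{-2k}.$$

In both cases the remaining factors of Theorem 9, other than $\sqrt T\log T$, are $e^{O(H\log(e/\rho))}$. Indeed, $\log\kappa=O(1+H)$, $1/\varepsilon\le 8\sqrt d$, and
$$H\log(e/\rho)\ge d\rho^2\log(e/\rho)\ge\tfrac1{64}\log(8e\sqrt d).$$

*(c)* Suppose $\rho_d=O(1/\sqrt d)$. Since $R^*$ is nondecreasing in $\rho$, we may assume $\rho_d\ge1/(8\sqrt d)$. Then $H\log(e/\rho_d)=O(\log d)$, and (b) gives the bound.

Conversely, suppose $\rho_d\sqrt d\to\infty$ along a subsequence. Then $T=\lfloor(d/4)^{\rho_d\sqrt d/2}\rfloor$ is superpolynomial in $d$. Part 2 and Theorem 9 give $R^*\ge cT/\sqrt{d\log d}$. For every fixed $a$, this eventually exceeds $(d\log T)^a\sqrt T$. ∎

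## C Failure of Unweighted LinUCB

**Proposition 23.** Let $\sigma=C_b=C_w=F=1$ and $d\ge3$. Run LinUCB with $\lambda=1$, using either our radii $\beta_t$ or those of [14]. Suppose $T$ is large enough in terms of $d$ and $\delta$, and $C/\sqrt{d\log T}\le\rho<1$. Then there is a noiseless $\rho$-GAM problem with changing action sets on which $R_T\ge\rho T/16$.

*Proof.* Put $\beta=\beta_{\lceil\sqrt T\rceil}$. For large $T$, both sequences of radii satisfy $9\le\beta\le\sqrt T$ and $\beta_T\le3\beta$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put
$$w_*=\mathbf e_1,\qquad w'=\mathbf e_1-\tfrac\rho2\mathbf e_2.$$
Every reward that LinUCB observes below equals $w'^\top x_t$. Hence $\|\hat w_t-w'\|_{\Sigma_t}\le\|w'\|\le3/2$. The index $U_t(x)=\hat w_t^\top x+\sqrt{\beta_t}\|x\|_{\Sigma_t^{-1}}$ therefore satisfies
$$\big(\sqrt{\beta_t}-\tfrac32\big)\|x\|_{\Sigma_t^{-1}}\le U_t(x)-w'^\top x\le\big(\sqrt{\beta_t}+\tfrac32\big)\|x\|_{\Sigma_t^{-1}}.\tag{10}$$

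*First phase.* For $m=1,\dots,\lfloor T/(8d)\rfloor$, let $h_m=\sqrt\beta/(12\sqrt m)$ if $m\ge\sqrt T$, and $h_m=0$ otherwise. Block $m$ has one round for each $j\in\{3,\dots,d\}$ and each choice of the two signs in
$$x=-h_m\mathbf e_1\pm h_m\mathbf e_2\pm\tfrac12\mathbf e_j.$$
The action set is $\{x\}$ if $h_m=0$, and $\{0,x\}$ otherwise. The mean rewards are given by $w'$. When $h_m>0$, the error of $w_*$ at $x$ is $\rho h_m/2$ and the gap of $x$ is at least $h_m/2$. When $h_m=0$ there is no error. So Definition 1 holds.

During block $m$ we have $(\Sigma_t)_{jj}\le1+m$. Hence
$$\|x\|_{\Sigma_t^{-1}}\ge\frac{|\mathbf e_j^\top x|}{\|\mathbf e_j\|_{\Sigma_t}}\ge\frac1{3\sqrt m}.$$
For $m\ge\sqrt T$, (10) gives $U_t(x)\ge-\frac32h_m+\sqrt\beta/(6\sqrt m)>0=U_t(0)$. Thus LinUCB plays $x$ in every round of this phase.

The phase lasts at most $T/2$ rounds. At its end, summing over the signs shows that $\Sigma_t$ is diagonal, with
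$$(\Sigma_t)_{11}=(\Sigma_t)_{22}=1+4(d-2)\sum_mh_m^2\ge c\,\beta d\log T.$$

*Second phase.* Offer $\{0,z\}$ with $z=\frac\rho8\mathbf e_1+\frac12\mathbf e_2$, and let the mean rewards be given exactly by $w_*$. Then $z$ has reward $\rho/8$, while $w'^\top z=-\rho/8$. By (10),
$$U_t(z)\le-\frac\rho8+\frac{\sqrt{3\beta}+3/2}{\sqrt{c\,\beta d\log T}}<0$$
if $C$ is large enough. So LinUCB plays $0$, which leaves $\Sigma_t$ and $\hat w_t$ unchanged. It loses $\rho/8$ in each of at least $T/2$ rounds. ∎
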